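\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\MOT}{\mathrm{MOT}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\muhat}{\hat\mu}

\title{Many worlds at the price of two: sample complexity of\\ multi-marginal optimal transport for causal partial identification}
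\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $K$ treatments, sharp bounds on a causal quantity involving several potential outcomes are values of a multi-marginal optimal transport (MOT) problem. They are estimated by substituting $K$ empirical margins of $m$ observations each. We show that the errors of these margins need not add up. For every bounded objective function, the plug-in estimator inherits the convergence rate of $\lceil\log_2K\rceil$ two-margin problems, each obtained by cutting the treatments into two groups. Any rate $m^{-\alpha}$ with $\alpha<1/2$ transfers, up to a power of $\log(Km)$. For estimands such as the best attainable outcome, the number of treatments can therefore be exponential in a power of the number of units per treatment. When the estimand depends on a mergeable summary with $N$ values, the entire identified set of its distribution is estimated at rate $\sqrt{N/m}$ up to logarithms, as if the summary were observed. For the minimum variance of a sum, we prove that uniformly consistent estimation is possible if and only if $m/K\to\infty$, in every fixed dimension, and that the plug-in estimator attains this threshold.
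\end{abstract}

\section{Introduction}

Consider an experiment with $K\ge2$ treatments. A unit has potential outcomes $Y=(Y_1,\dots,Y_K)$ and reveals one of them. Randomization identifies the margins $\mu=(\mu_1,\dots,\mu_K)$ and leaves their coupling unknown. The possible values of an estimand $\E[\ell(Y)]$ form an interval whose lower endpoint is
\[
\MOT(\mu)=\inf_{\gamma\in\Gamma(\mu)}\int\ell\,d\gamma ,
\]
where $\Gamma(\mu)$ is the set of couplings. We observe $m$ independent outcomes under each treatment, so $n=Km$ in total, and write $\muhat$ for the empirical margins.

\citet{GGQ} proposed the estimator $\MOT(\muhat)$ and asked how its error depends on $K$. For the squared norm of the average outcome, in dimension at most four, they found a rate in $n$ that does not involve $K$. Their proof uses the geometry of that objective. They left higher dimensions and arbitrary objectives open. We give a general mechanism that removes polynomial dependence on $K$, and we settle how many units per treatment their variance problem requires.

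\subsection{Motivating example}\label{sec:motivating}

A factorial trial with $L$ binary factors has $K=2^L$ arms. Suppose it records $d\ge3$ endpoints in $[0,1]$, and we ask how well a unit could do if each endpoint received its best treatment:
\begin{equation}\label{eq:best}
\ell(y)=\frac1d\sum_{j=1}^d\max_{k\le K}y_k^j .
\end{equation}
Replacing one margin at a time bounds the error by the sum of $K$ Wasserstein distances, which is of order $Km^{-1/d}$. This says nothing unless $m\gg K^d$. The factor $K$ is not obviously wasteful. One coordinate can change the maximum by a constant, so an error in a fraction $1/K$ of each arm can affect every unit of a coupling.

We show that the error is nevertheless $m^{-1/d}$, up to a power of $\log n$. This is the rate for two arms. A number of replicates polynomial in the number of \emph{factors} is enough.

\subsection{Our proposal}

A \emph{cut} divides the treatments into a set $A$ and its complement. If $Y_A$ and $Y_{A^c}$ are regarded as two single outcomes, then $\ell$ is the cost of an ordinary optimal transport problem. We compare MOT with $\lceil\log_2K\rceil$ of these problems, one for each binary digit of the treatment index. In a factorial trial, there is one cut for each factor.

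The comparison assembles a coupling of the observations in rounds. Each observation is first completed to a full vector by adding simulated coordinates. A round then recombines pairs of samples across a cut, merging their observed coordinates. All recombinations in a round use the same cut and produce the same law. The loss in the objective is therefore paid once per round, although about $K$ recombinations take place in total.

\subsection{Contributions}

\begin{enumerate}
\item For arbitrary bounded objectives, Theorem~\ref{thm:main} transfers two-margin convergence rates to $K$ margins. It assumes no smoothness and places no condition on the margins. Existing two-margin theorems can be used as black boxes.
\item For a mergeable summary with finitely many values, Theorem~\ref{thm:set} gives a finite-sample confidence band for the whole identified set of its distribution. The width is optimal up to logarithms.
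\item For the minimum variance of a sum, Theorem~\ref{thm:var} and Proposition~\ref{prop:lower} give the exact consistency threshold $m\gg K$ in every dimension. The bound of \citet{GGQ}, put on this scale, tends to zero only when $m\gg K^{\max(3,\,3d/4)}$.
\end{enumerate}

\paragraph{Notations.} Conventions are collected in Appendix~\ref{app:notation}.

\subsection{Related works}

\subsubsection{Partial identification}
\citet{AGL} obtained sharp variance bounds for two treatments. Transport methods for partial identification have since been extended to covariates \citep{JLS}, high-dimensional outcomes \citep{WZG}, and entropic regularization \citep{CG}. The closest work to ours is \citet{GGQ}. Besides their formulation, we use their device of treating a very large imaginary sample as the population.

\subsubsection{MOT}
\paragraph{Estimation rates.} For two margins, plug-in rates are given by \citet{Chizat}, \citet{MNW}, \citet{HSM} and \citet{KW}, and minimax lower bounds by \citet{NWR}. For several margins, \citet{LC} treat the entropically regularized problem, and \citet{PPC} treat barycenters with a bounded number of atoms. \citet{AB} identify structures that make MOT computable in time polynomial in $K$. We know of no earlier reduction of the statistical error of unregularized MOT to two margins that loses only logarithms of $K$.

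\paragraph{Techniques.} Our exact recombination uses the soft local times of \citet{PT}. Recombination over logarithmically many rounds is familiar from population genetics \citep{RRS}, and couplings that factor through a finite label appear in \citet{Forrow}. Lemma~\ref{lem:feedback} borrows the idea of an informed agent whose actions look like pure noise \citep{Kyle}. It plays the role of a subgaussian comparison theorem \citep[cf.][]{vH}, with an empirical measure in place of the Gaussian. The variance proof uses the Shapley--Folkman argument \citep{Starr,BG} and the pigeonhole principle along a Steinitz ordering, as in \citet{EW}.

\paragraph{Organization.} Section~\ref{sec:setup} describes the objectives. Section~\ref{sec:theory} states the results with proof sketches. Section~\ref{sec:discussion} lists what remains open. The appendices contain the full proofs.

\section{MOT formulation with many treatments}\label{sec:setup}

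We consider three types of objectives (Table~\ref{tab:summary}).

\begin{table}[ht]
\centering
\caption{Results by objective. Powers of $\log n$ are omitted in the first two rows.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Objective & Plug-in error & Result\\
\midrule
Arbitrary bounded function & two-margin rate $m^{-\alpha}$, $\alpha<1/2$ & Theorem~\ref{thm:main}\\
All functions of an $N$-valued summary & $\sqrt{N/m}$ & Theorem~\ref{thm:set}\\
Variance of a sum in $\R^d$ & $\sqrt{K/m}+m^{-1/(24d^2)}$ & Theorem~\ref{thm:var}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Arbitrary function}

Let the outcomes take values in Polish spaces, and let $\ell$ be Borel with values in $[0,1]$. Replacing $\ell$ by $1-\ell$ covers the upper endpoint of the identified interval.

Put $L=\lceil\log_2K\rceil$. For $i\le L$, let $A_i$ be the set of $k\in[K]$ for which the $i$-th binary digit of $k-1$ is zero. Given a law $p$ for $y_{A_i}$ and a law $q$ for $y_{A_i^c}$, let $\OT_i(p,q)$ be the least value of $\int\ell\,d\pi$ over couplings $\pi$ of $p$ and $q$. The \emph{two-margin bias} of $\ell$ is
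\[
\Delta(N)=\max_{i\le L}\ \sup_{p,q}\ \bigl\{\E\,\OT_i(\hat p_N,\hat q_N)-\OT_i(p,q)\bigr\}.
\]
The supremum is over finitely supported laws, and $\hat p_N,\hat q_N$ are independent empirical measures of size $N$. This quantity depends only on $\ell$. The experiment never observes the vectors $Y_{A_i}$.

\subsection{Function of a mergeable summary}

Suppose each outcome is encoded as an element of a set $\cS$ with a commutative and associative operation $\oplus$, and that $\ell(y)=f(y_1\oplus\dots\oplus y_K)$. Every cut then gives the same two-margin problem, with cost $f(a\oplus b)$. Hence $\Delta$ has a bound that does not depend on $K$. The identified set for the distribution of the summary is
\[
\cI(\mu)=\{\text{law of }Y_1\oplus\dots\oplus Y_K\text{ under }\gamma:\ \gamma\in\Gamma(\mu)\}.
\]

\subsection{Variance of a sum}

For margins on the unit ball of $\R^d$, write $S=\sum_kY_k$ and
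\[
\MV(\mu)=\inf_{\gamma\in\Gamma(\mu)}\E_\gamma|S-\E S|^2 .
\]
Coefficients in $[-1,1]$ can be absorbed into the margins. Thus $\MV$ is the sharp lower bound on the variance of an individual contrast effect, which is the unidentified term in Neyman's variance formula. The loss studied by \citet{GGQ} equals $|\E S/K|^2+\MV(\mu)/K^2$. We always have $\MV\le4d^2$ by Lemma~\ref{lem:round}, so their normalization hides the unidentified part when $K$ is large. We estimate it on its own scale.

\subsection{Examples}

\begin{example}[Best attainable outcome]\label{ex:best}
Take $\cS=[0,1]^d$ with the coordinatewise maximum. This covers \eqref{eq:best} and every other Lipschitz function of the best values of the $d$ endpoints.
\end{example}

\begin{example}[Largest individual effect]
For outcomes on an ordinal scale $\{1,\dots,M\}$, merge the pairs (minimum, maximum). Here $|\cS|=M(M+1)/2$. The law of this summary determines the fraction of units that no treatment affects and the distribution of $\max_{k,l}(Y_k-Y_l)$.
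\end{example}

\begin{example}[Contrasts of phases]\label{ex:phase}
For $d$ angular outcomes, take the torus $\R^d/\mathbb Z^d$ with addition. Smooth functions of an integer contrast, such as a factorial interaction, have this form.
\end{example}

\section{Theoretical characterization of the estimation error}\label{sec:theory}

\subsection{Upper bound}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for all $K$, $m$, $\mu$ and every Borel objective $\ell$ with values in $[0,1]$.
\begin{enumerate}
\item[(a)] For every integer $N\ge1$,
\[
\E|\MOT(\muhat)-\MOT(\mu)|\le L\,\Delta(N)+C\sqrt{\frac{N\log^5n}{m}} .
\]
\item[(b)] If $\Delta(N)\le aN^{-\alpha}$ for all $N\le m$, where $a\ge1$ and $0<\alpha<1/2$, then
\[
\E|\MOT(\muhat)-\MOT(\mu)|\le (C\log n)^{3/(1-2\alpha)}\,a\,m^{-\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
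See Appendix~\ref{app:main} for the full proof. Averaging an optimal empirical plan across a cut gives a coupling that is $\Delta(N)$-optimal and has density at most $N$ with respect to the product of its two margins. This density bound lets us pair most points of two independent samples into an i.i.d.\ sample from that coupling. Since the output is again i.i.d., the operation can be repeated across the next cut. Discarding the unpaired points gives (a).

For (b), we also couple the unpaired points. They form a fraction $\eta$ of the data, but their distribution has been distorted by the pairing. We show that the distortion is no worse, in convex order, than the sampling noise of about $\eta^2m$ observations. Up to logarithms, the worst-case bias $D$ therefore satisfies
\[
D(m)\lesssim\Delta(\eta^2m)+\eta\,D(\eta^2m)+m^{-1/2}.
\]
This recursion preserves every exponent below $1/2$.
\end{proof}

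\begin{corollary}\label{cor:lip}
Suppose that for each $i$ we can write $\ell(y)=c_i(x_i(y_{A_i}),y_{A_i^c})$, where $x_i$ takes values in $[0,1]^d$, and $c_i$ takes values in $[0,1]$ and is $H$-Lipschitz in its first argument. For $d\ge3$, the expected error of the plug-in estimator is at most $C_{d,H}(\log n)^{9}m^{-1/d}$. If also $x\mapsto c_i(x,b)-H|x|^2$ is concave for every $b$, and $d\ge5$, the error is at most $C_{d,H}(\log n)^{15}m^{-2/d}$.
\end{corollary}

\begin{proof}
Under these two hypotheses, \citet{HSM} bound the expected two-margin error by $C_{d,H}N^{-1/d}$ and $C_{d,H}N^{-2/d}$ respectively, uniformly in both laws and whatever the second space is. Apply Theorem~\ref{thm:main}(b).
\end{proof}

The first bound applies to Example~\ref{ex:best} and the second to Example~\ref{ex:phase}.

\paragraph{The whole identified set.} For a finite summary we reach the exponent $1/2$, simultaneously for all objectives. Let $d_H$ be the Hausdorff distance induced by total variation.

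\begin{theorem}\label{thm:set}
If $|\cS|=N$, then for all $K$, $m$, $\mu$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
d_H\bigl(\cI(\muhat),\cI(\mu)\bigr)\le C\log K\,\sqrt{\frac{N\log n+t}{m}},
\]
where $C$ is universal.
\end{theorem}

The proof is in Appendix~\ref{app:set}.

\paragraph{The variance of a sum.} The partial sum across a cut has a range that grows with $K$, so the preceding results do not give a bound for $\MV$ that is free of $K$. In fact no such bound exists. The dependence on $K$ can, however, be separated from the dependence on the dimension.

\begin{theorem}\label{thm:var}
For all $K$, $m$, $d$ and all margins on the unit ball of $\R^d$,
\[
\E|\MV(\muhat)-\MV(\mu)|\le C_d\Bigl(\sqrt{K/m}+m^{-1/(24d^2)}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
See Appendix~\ref{app:var} for the full proof. If partial sums are large in some direction, then many margins can move by nearly the same vector in that direction. We select at most $d$ such vectors and match partial sums only modulo their integer combinations. This needs few labels. It produces vectors whose sums are wrong by such a combination, and we show that this error can be cancelled at negligible cost for the dual potentials. The term $\sqrt{K/m}$ reflects the error in the sum of the $K$ sample means.
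\end{proof}

\subsection{Lower bound}

Minimax risk below means the infimum over estimators of the worst-case expected error.

\begin{proposition}\label{prop:lower}
For every $K\ge2$:
\begin{enumerate}
\item[(a)] For \eqref{eq:best} with $d\ge3$ and $m\ge m_0(d)$, the minimax risk is at least $c_d(m\log m)^{-1/d}$.
\item[(b)] If $\cS$ has an identity and $N\ge2$ elements, the minimax risk for $\cI(\mu)$ is at least $c\min(1,\sqrt{N/m})$.
\item[(c)] For binary outcomes and $\ell(y)=\max_ky_k-\min_ky_k$, the minimax risk is at least $c\min(1,\sqrt{\log K/m})$.
\item[(d)] For $\MV$ in any dimension, the minimax risk is at least $c\min(1,\sqrt{K/m})$.
\item[(e)] For even $K$, there are binary margins and a $\{0,1\}$-valued objective for which the plug-in bias is at least $1-2m/K$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. By (a) and (b), the Lipschitz rate in Corollary~\ref{cor:lip} and the rate in Theorem~\ref{thm:set} are minimax optimal up to logarithms. By (c), some logarithm of $K$ is necessary. By (e), it is not enough for each single outcome to be simple.

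Part (d) and Theorem~\ref{thm:var} show that, for fixed $d$, the minimum variance can be estimated with uniformly vanishing error exactly when $m/K\to\infty$. They also identify the minimax rate as $\sqrt{K/m}$, up to constants, whenever $m^{1-1/(12d^2)}\le K\le m$.

\section{Discussion}\label{sec:discussion}

For a bounded objective, the difficulty of two-margin problems across a few cuts controls the difficulty of the full problem. Three questions remain.

\begin{itemize}
\item The parametric endpoint. If $\Delta(N)\lesssim N^{-1/2}$, Theorem~\ref{thm:main} gives every exponent below $1/2$. We reach $1/2$ only for finite summaries. We have not optimized the powers of the logarithm.
\item The full rate for the variance. We do not expect the exponent $1/(24d^2)$ to be sharp. We conjecture the rate $\min(1,\sqrt{K/m}+m^{-2/d})$ up to subpolynomial factors, but have not proved it.
\item Necessity. For a mergeable summary with an identity, the two-margin problem is a special case of the $K$-margin problem. For other objectives, a small $\Delta$ is only a sufficient condition, and a characterization is open.
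\end{itemize}

\appendix

\section{Notations}\label{app:notation}

We write $\nu f=\int f\,d\nu$, and $\|\nu\|_1$ for the total mass of $|\nu|$. For $B\subset[K]=\{1,\dots,K\}$, the vector $y_B$ lists the coordinates in $B$, and $\pi_B$ is the corresponding margin of $\pi$. The Euclidean unit ball is $\Ball$. The constants $C,c>0$ may change from line to line. They are universal, except in Appendix~\ref{app:var}, where they and the $O(\cdot)$ terms depend on $d$.

\section{Technical lemmas}

\begin{lemma}\label{lem:oneside}
Let $w$ be Borel with values in $[0,1]$, and let $U(\mu)=\sup_{\gamma\in\Gamma(\mu)}\gamma w$. Then $\E(U(\muhat)-U(\mu))_+\le m^{-1/2}$. For $t>0$, we have $U(\muhat)\le U(\mu)+\sqrt{2t/m}+t/m$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
By the duality theorem of \citet{Kellerer}, $U(\mu)$ is the infimum of $\sum_k\mu_kg_k$ over integrable functions with $\sum_kg_k(y_k)\ge w(y)$ everywhere. Since $w\ge0$, we have $\sum_k\inf g_k\ge0$. Adding constants that sum to zero therefore makes every $g_k$ nonnegative, and truncating at $1$ then preserves feasibility. Now $U(\muhat)\le\sum_k\muhat_kg_k$. The right side is a sum of independent terms in $[0,1/m]$, with variance at most $\sum_k\mu_kg_k/m$. Apply the Cauchy--Schwarz and Bernstein inequalities, and let $\sum_k\mu_kg_k$ decrease to $U(\mu)\le1$.
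\end{proof}

The next lemma hides a small random perturbation of a law inside the noise of an i.i.d.\ sample.

\begin{lemma}\label{lem:feedback}
Let $q$ be a law on a finite set, and use the norm and inner product of $L^2(q)$. Let $\theta,J$ be positive integers and $\delta\ge0$. Let $x$ be a random function with $|x|\le1/2$ and $qx=0$, such that
\begin{equation}\label{eq:mgf}
\log\E\exp(4\theta\langle f,x\rangle)\le2\theta\|f\|^2+\delta\qquad\text{whenever }|f|\le1/2 .
\end{equation}
Then $x$ can be coupled with the empirical measure $\hat q$ of $\theta$ i.i.d.\ draws from $q$ so that
\[
\E\bigl\|\E[\hat q\mid x]-(1+x/J)q\bigr\|_1\le\sqrt{2^{-J}+\delta}.
\]
\end{lemma}

\begin{proof}
Generate $b_1,\dots,b_\theta$ sequentially. Put $\bar x_s=\E[x\mid b_1,\dots,b_s]$. Given $x$ and the past, draw $b_{s+1}$ from the probability measure $(1+x-\bar x_s)q$. Given only the past, its law is $q$. The draws are therefore i.i.d.\ from $q$, and their empirical measure satisfies
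\begin{equation}\label{eq:onestage}
\E[\hat q\mid x]=(1+x-x')q,\qquad x'=\frac1\theta\sum_{s=0}^{\theta-1}\E[\bar x_s\mid x].
\end{equation}
The chain rule and the inequality $\KL\le\chi^2$ bound the mutual information:
\[
I(x;b_1,\dots,b_s)\le\sum_{l<s}\E\|x-\bar x_l\|^2\le\theta\,\E\|x\|^2 .
\]
Apply the Donsker--Varadhan inequality to the posterior and prior laws of $x$, using \eqref{eq:mgf} with $f=\bar x_s$. This gives
\[
4\theta\|\bar x_s\|^2\le\KL(\text{posterior}\,\|\,\text{prior})+2\theta\|\bar x_s\|^2+\delta .
\]
Taking expectations and using Jensen's inequality, we get $\E\|x'\|^2\le\frac12\E\|x\|^2+\frac\delta2$. Jensen's inequality also shows that $x'$ satisfies every hypothesis imposed on $x$.

Iterating produces functions $x^0=x,x^1,\dots,x^J$ of $x$, with $\E\|x^J\|^2\le2^{-J}+\delta$. Choose $j$ uniformly from $\{0,\dots,J-1\}$ and run the construction for $x^j$. The draws are still i.i.d.\ from $q$, and \eqref{eq:onestage} telescopes to $\E[\hat q\mid x]=(1+(x-x^J)/J)q$. The Cauchy--Schwarz inequality finishes the proof.
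\end{proof}

The last two lemmas are classical.

\begin{lemma}[Shapley--Folkman rounding]\label{lem:round}
Let $\nu_1,\dots,\nu_K$ be laws on finite sets. Let $\chi_k$ map the $k$-th set into a subset of $\R^D$ of diameter at most $\rho$. Then some coupling satisfies $|\sum_k(\chi_k-\nu_k\chi_k)|\le D\rho$ almost surely.
\end{lemma}

\begin{proof}
The tuples of laws $\nu'$ with $\sum_k\nu_k'\chi_k=\sum_k\nu_k\chi_k$ form a polytope defined by $K+D$ equations. A vertex has at most $K+D$ positive entries, so at most $D$ of its components are not point masses. Write $\nu$ as a mixture of vertices, draw a vertex, and sample its components independently.
\end{proof}

\begin{lemma}[Steinitz ordering]\label{lem:steinitz}
Vectors $v_1,\dots,v_K\in\R^D$ of norm at most $\rho$ can be ordered so that $|\sum_{k\le tK}v_k-t\sum_kv_k|\le(2D+1)\rho$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
\citet{GS} show that vectors of norm at most $1$ with sum zero have an ordering in which every partial sum has norm at most $D$. Apply this to the $v_k$ minus their average.
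\end{proof}

\section{Omitted proofs from Section~\ref{sec:theory}}

\subsection{Upper bound for arbitrary functions}\label{app:main}

Put $w=1-\ell$. For a partition $\cP$ of $[K]$ and finitely supported nonnegative measures $\nu=(\nu_B)_{B\in\cP}$, define
\[
U(\nu)=\max\{\pi w:\ \pi\ge0,\ \pi_B\le\nu_B\text{ for all }B\in\cP\}.
\]
This function is monotone, positively homogeneous and concave, and hence superadditive. Removing mass from one margin forces the removal of at most that much mass from $\pi$, so
\begin{equation}\label{eq:lip}
|U(\nu)-U(\nu')|\le\sum_B\|\nu_B-\nu'_B\|_1 .
\end{equation}
When the $\nu_B$ are probabilities, any feasible $\pi$ can be completed to a coupling. Since $w\ge0$, $U$ is then the maximum over couplings.

For a law $\gamma$ of the full vector, let $\hat\gamma^{\cP}_j$ consist of an empirical measure of $j$ draws from $\gamma_B$ for each $B\in\cP$. Different blocks use independent draws. Define
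\[
D_{\cP}(j)=\sup_\gamma\bigl\{\gamma w-\E\,U(\hat\gamma_j^{\cP})\bigr\}\in[0,1].
\]
This is nonincreasing in $j$, by concavity and leave-one-out averaging. It vanishes for the partition with one block. Optimizing over couplings shows that $\E\,U(\hat\nu_j)\ge U(\nu)-D_{\cP}(j)$ for any finitely supported block laws $\nu$.

For $j\le m$, restricting the supremum to laws with at most $M$ atoms lowers it by at most $n^2/M$. To see this, replace $\gamma$ by the empirical law of $M$ draws. The expected integral of $w$ is unchanged. The block samples use at most $n$ of the $M$ indices, and these are distinct with probability at least $1-n^2/M$. On that event, the samples have their original law. Letting $M\to\infty$ gives $D_{\{A_i,A_i^c\}}(N)\le\Delta(N)$ for $N\le m$.

Fix $J=\lceil10\log n\rceil$, and note that $J\ge\max(L,7)$.

\begin{lemma}[One cut]\label{lem:cut}
Let $\cQ$ be a partition of $[K]$, let $A$ be one of the cuts $A_i$, and let $\cP$ consist of the nonempty sets $B\cap A$ and $B\setminus A$ for $B\in\cQ$. Suppose the positive integers $j,s,\theta,N$ satisfy
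\[
s<j\le m,\qquad 2JN\le\theta\le\frac{s^2}{64J^2j}.
\]
Then
\[
D_{\cP}(j)\le D_{\cQ}(j-s)+\Delta(N)+\frac{2s}{j}D_{\cP}(\theta)+C\sqrt{J/j}.
\]
\end{lemma}

\begin{proof}
At a cost of $1/n$, we may consider only laws $\gamma$ with at most $n^3$ atoms. Put $p=\gamma_A$ and $q=\gamma_{A^c}$. Set
\[
h=\lceil\sqrt{8jJ}\,\rceil,\qquad s'=s-2h,\qquad s''=s-3h .
\]
The hypotheses give $s^2\ge128J^3j$. Hence $s\ge4h$, $s'\ge s/2$ and $s''\ge s/4\ge\theta$.

\emph{Step 1: a coupling with bounded density.}
Let $\hat\pi$ be an optimal coupling of independent empirical measures $\hat p_N,\hat q_N$, and let $\gamma'=\E\hat\pi$. Then $\gamma'$ couples $p$ and $q$, and $\gamma'w\ge\gamma w-\Delta(N)$. Nonzero empirical masses are at least $1/N$, so
\[
\hat\pi(a,b)\le\min(\hat p_N(a),\hat q_N(b))\le N\hat p_N(a)\hat q_N(b).
\]
By independence, $\gamma'(a,b)=\kappa(a,b)p(a)q(b)$ with $0\le\kappa\le N$. The kernel $\kappa$ integrates to $1$ in each variable.

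\emph{Step 2: exact pairing.}
Carry out the following independently for each $B\in\cQ$. Draw $a_1,\dots,a_j$ i.i.d.\ from $p$. For each atom $b$ of $q$, take an independent Poisson clock of rate $q(b)$. When all clocks run at unit speed, the names of the first $j$ rings are an i.i.d.\ sample from $q$. The restrictions of these two samples to $B\cap A$ and $B\setminus A$ define $\hat\gamma_j^{\cP}$.

Now read the same clocks at different speeds. For $l=1,\dots,j-s$ in turn, advance each clock $b$ at speed $\kappa(a_l,b)$ until one of them rings. Call its name $b_l$ and the waiting time $\xi_l$. The total rate is $1$. By memorylessness, the pairs $(a_l,b_l)$ are i.i.d.\ from $\gamma'$, and the $\xi_l$ are i.i.d.\ standard exponentials independent of these pairs. At the end, clock $b$ has reached time
\[
\sum_l\xi_l+X(b),\qquad X(b)=\sum_{l\le j-s}\xi_l\bigl(\kappa(a_l,b)-1\bigr).
\]
Note that $qX=0$. Put $x=-JX/s'$ if $\max_b|X(b)|\le s'/(2J)$, and put $x=0$ otherwise.

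Next, advance each clock $b$ at speed $1+x(b)/J$ until $s''$ more rings occur. Given the first phase, their names are i.i.d.\ from $(1+x/J)q$. These rings, together with $a_{j-s+1},\dots,a_{j-s+s''}$, are the \emph{leftover samples}.

\emph{Step 3: every ring used belongs to the original sample.}
If $Z$ is centered, $|tZ|\le1/2$, and $\xi$ is an independent standard exponential, then
\begin{equation}\label{eq:exp}
\E e^{t\xi Z}=\E(1-tZ)^{-1}\le\exp(2t^2\E Z^2).
\end{equation}
The variable $Z=\kappa(a_l,b)-1$ has $|Z|\le N$ and $\E Z^2\le N$. Chernoff's bound gives $\Pr(|X(b)|>u)\le2e^{-u^2/(8jN)}$ for $0<u\le2j$. At $u=s'/(2J)$, the exponent is at least $\theta/(2N)\ge J$. Thus $x=-JX/s'$ except with probability at most $\delta:=2n^3e^{-J}$.

A sum of at most $j$ standard exponentials deviates from its mean by $h$ in a given direction with probability at most $e^{-h^2/(8j)}\le e^{-J}$. Each of the following therefore fails with probability at most $e^{-J}$:
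\begin{itemize}
\item the $j$-th ring at unit speed occurs after time $j-h$;
\item $\sum_l\xi_l\le j-s+h$;
\item the second phase lasts at most $s'$.
\end{itemize}
If all these events hold, the final time on clock $b$ is at most
\[
j-s+h+X(b)+s'\bigl(1+x(b)/J\bigr)=j-h .
\]
Every ring used is then one of the first $j$ rings. This holds for all $B$ at once with probability at least $1-K(3e^{-J}+\delta)\ge1-5/n$.

Write $x_B$ for the function $x$ of block $B$. Let $\nu$ be the block laws on $\cP$ obtained by restricting $p$ to $B\cap A$ and $(1+x_B/J)q$ to $B\setminus A$. Given $(x_B)$, the leftover samples form an empirical version $\hat\nu_{s''}$ of $\nu$. The paired samples, restricted to their blocks $B$, form an empirical version of $\gamma'$ on $\cQ$. A measure feasible for the latter is also feasible for their margins on $\cP$. On the event above, superadditivity gives
\begin{equation}\label{eq:split}
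j\,U(\hat\gamma_j^{\cP})\ge(j-s)\,U\bigl(\widehat{\gamma'}{}^{\cQ}_{j-s}\bigr)+s''\,U(\hat\nu_{s''}).
\end{equation}

\emph{Step 4: the value of the leftover.}
We verify \eqref{eq:mgf}. For $|f|\le1/2$, let $g(a)=\int(\kappa(a,b)-1)f(b)\,q(db)$. Then $pg=0$, $|g|\le1$ and $p(g^2)\le\|f\|^2$. Put $t=4\theta J/s'\le1/2$. By \eqref{eq:exp},
\[
\E e^{4\theta\langle f,x\rangle}\le\E\exp\Bigl(-t\sum_l\xi_lg(a_l)\Bigr)+\delta\le e^{2jt^2\|f\|^2}+\delta\le e^{2\theta\|f\|^2+\delta},
\]
where the last step uses $jt^2\le64j\theta^2J^2/s^2\le\theta$.

Apply Lemma~\ref{lem:feedback} independently in each block $B$, and add independent samples of size $\theta$ from $p$. Their restrictions have the law of $\hat\gamma_\theta^{\cP}$. Their conditional means given $(x_B)$ differ from $\nu$ by an expected total of at most $K\sqrt{2^{-J}+\delta}\le2/n$. Concavity and \eqref{eq:lip} give
\[
\E\,U(\nu)\ge\E\,U(\hat\gamma_\theta^{\cP})-2/n\ge\gamma w-D_{\cP}(\theta)-2/n .
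\]
Conditioning on $(x_B)$ and using $s''\ge\theta$, we obtain $\E\,U(\hat\nu_{s''})\ge\gamma w-2D_{\cP}(\theta)-2/n$.

The first value on the right of \eqref{eq:split} has expectation at least $\gamma w-\Delta(N)-D_{\cQ}(j-s)$. All three values in \eqref{eq:split} lie in $[0,1]$, and $(j-s)+s''=j-3h$. Taking expectations yields
\[
\gamma w-\E\,U(\hat\gamma_j^{\cP})\le D_{\cQ}(j-s)+\Delta(N)+\frac{2s}jD_{\cP}(\theta)+\frac{3h}j+\frac7n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cP_i$ be the partition generated by $A_1,\dots,A_i$, and put $D(j)=\max_{i\le L}D_{\cP_i}(j)$. The partition $\cP_0$ has one block and $\cP_L$ consists of singletons. By Lemma~\ref{lem:oneside}, the expected error is at most $D(m)+2m^{-1/2}$.

Suppose the hypotheses of Lemma~\ref{lem:cut} hold and $Ls\le j/2$. Applying the lemma at the sizes $j,j-s,j-2s,\dots$ gives
\begin{equation}\label{eq:rec}
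D(j)\le L\Delta(N)+\frac{4Ls}jD(\theta)+CL\sqrt{J/j}.
\end{equation}

For (a), take $j=m$, $\theta=2JN$ and $s=\lceil\sqrt{128J^3Nm}\,\rceil$, and use $D(\theta)\le1$. If $Ls>m/2$, the claimed bound exceeds $1$ and there is nothing to prove.

For (b), put
\[
\eta=(200J^2)^{-1/(1-2\alpha)},\qquad j_0=256J^3/\eta^2,\qquad G=C_1aJj_0^\alpha .
\]
We show by induction that $D(j)\le Gj^{-\alpha}$ for $j\le m$, if the universal constant $C_1$ is large enough. This is trivial for $j\le j_0$. For $j>j_0$, take
\[
s=\lceil\eta j\rceil,\qquad\theta=\Bigl\lfloor\frac{\eta^2j}{64J^2}\Bigr\rfloor,\qquad N=\Bigl\lfloor\frac\theta{2J}\Bigr\rfloor .
\]
Then $s\le2\eta j$, $2J\le\eta^2j/(128J^2)\le\theta<j$ and $N\ge j/(2j_0)$, and \eqref{eq:rec} applies. Its middle term is at most
\[
8J\eta\,(128J^2/\eta^2)^\alpha\,Gj^{-\alpha}\le96J^2\eta^{1-2\alpha}Gj^{-\alpha}\le\tfrac12Gj^{-\alpha}.
\]
The other two terms sum to at most $CaJ(j_0/j)^\alpha\le\frac12Gj^{-\alpha}$. This completes the induction. Finally, $G\le a(C\log n)^{3/(1-2\alpha)}$.
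\end{proof}

\subsection{Upper bound for finite summaries}\label{app:set}

We need a version of the recombination with exponential tails. In this construction, $A_1,\dots,A_L$ may be any subsets such that every two indices are separated by one of them. Fix a finitely supported $\gamma\in\Gamma(\mu)$, an integer $N$ and $\eta>0$. Put
\[
\Lambda=\log(2KN),\qquad\lambda^*=(e^{-\eta}\lambda-\Lambda/\eta)_+\quad\text{for }\lambda\ge0 .
\]
Start from $\gamma^0=m^*\gamma$. In round $i$, give each atom of $\gamma^{i-1}$ a label in $[N]$, or discard it. Let $\lambda_c$ be the mass with label $c$. Let $p_c$ and $q_c$ be the conditional laws of $y_{A_i}$ and $y_{A_i^c}$ given that label. Define
\[
\gamma^i=\sum_c\lambda_c^*\;p_c\otimes q_c .
\]
Each $\gamma^i$ has $k$-th margin at most $m\mu_k$. The total mass of $\gamma^L$ falls short of $m$ by at most the discarded mass plus
\begin{equation}\label{eq:lost}
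(L+1)(\eta m+N\Lambda/\eta).
\end{equation}

\begin{lemma}\label{lem:embed}
The samples can be coupled with a Poisson process $\Pi$ of intensity $\gamma^L$ so that the following holds. After deleting $Z$ points of $\Pi$, the $k$-th coordinates of the remaining points form a sub-multiset of the $k$-th sample, for every $k$. Moreover, $\E e^{\eta Z/(L+1)}\le e$.
\end{lemma}

\begin{proof}
Call the atoms of the partition generated by $A_{i+1},\dots,A_L$ the blocks of level $i$. For each such block $B$ we construct a Poisson process of intensity $\gamma^i$, independent of those of the other blocks at that level. Some points are flagged. For $k\in B$, the $k$-th coordinates of the unflagged points are distinct observations from sample $k$.

At level $0$ the blocks are singletons. Complete each observation to a full vector using the conditional law under $\gamma$. Keep the first $n^*$ vectors, where $n^*$ is an independent Poisson variable of mean $m^*$. If $n^*>m$, supply fresh draws from $\gamma$ and flag them.

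A block $B$ of level $i$ has the two children $B\cap A_i$ and $B\setminus A_i$. Give an empty child a fresh process. For each label $c$, the children have independent Poisson numbers $n',n''$ of points, with mean $\lambda_c$. Draw an independent Poisson number $n^*$ with mean $\lambda_c^*$. Take $n^*$ points with label $c$ from each child in random order, adding fresh flagged draws with that label if there are too few. Join the $A_i$-coordinates of the first list to the $A_i^c$-coordinates of the second. Flag a new point if either parent is flagged. Given the counts, the new points are i.i.d.\ from $p_c\otimes q_c$. The result is therefore Poisson with intensity $\gamma^i$.

Each point is used at most once in the next round. Hence $Z\le\sum_{i=0}^LZ_i$, where $Z_0$ sums $(n^*-m)_+$ over the margins, and $Z_i$ sums $(n^*-\min(n',n''))_+$ over the blocks and labels of level $i$. If $\lambda_c^*>0$, then
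\[
\E e^{\eta(n^*-n')}=\exp\bigl(\lambda_c^*(e^\eta-1)-\lambda_c(1-e^{-\eta})\bigr)\le e^{-\Lambda}.
\]
If $m^*>0$, the same bound holds for $n^*-m$ at level $0$, because $\eta\ge1-e^{-\eta}$. The summands within a level are independent, so $\E e^{\eta Z_i}\le(1+2e^{-\Lambda})^{KN}\le e$. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
We may assume $N\log n+t\le m$. For $f\in[0,1]^{\cS}$, let $U_f(\mu)=\max_{\rho\in\cI(\mu)}\rho f$. The identified sets are convex and compact, so the minimax theorem gives
\[
d_H(\cI(\muhat),\cI(\mu))=\sup_f|U_f(\muhat)-U_f(\mu)|.
\]
Restricting $f$ to values in $\{0,1/m,\dots,1\}$ changes this by at most $2/m$. Put $t'=t+1+N\log(m+1)$ and $\eta=\sqrt{(N\Lambda+t')/m}$.

Fix such an $f$ and a coupling $\gamma$ attaining $U_f(\mu)$. Use the binary cuts, label $y$ by $\bigoplus_{k\in A_i}y_k$, and discard nothing. If $y$ and $y'$ have the same label, then $(y_{A_i},y'_{A_i^c})$ has the same summary as $y'$. The image of $\gamma^L$ under the summary is therefore dominated by that of $m\gamma$. Regarding $f$ as a function of the full vector, we conclude that $\gamma^Lf$ is at least $mU_f(\mu)$ minus \eqref{eq:lost}.

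The undeleted points in Lemma~\ref{lem:embed} can be completed to a coupling of the samples, so $mU_f(\muhat)\ge\sum_{y\in\Pi}f(y)-Z$. By the Poisson lower-tail inequality and Markov's inequality, each of
\[
\sum_{y\in\Pi}f(y)\ge\gamma^Lf-\sqrt{2mt'},\qquad Z\le(L+1)(t'+1)/\eta
\]
fails with probability at most $e^{-t'}$. Together with Lemma~\ref{lem:oneside}, this gives $|U_f(\muhat)-U_f(\mu)|\le CL\eta$ except with probability $3e^{-t'}$. A union bound over the $(m+1)^N$ choices of $f$ finishes the proof.
\end{proof}

\subsection{Upper bound for the variance}\label{app:var}

Write $S(y)=\sum_{k=1}^Ky_k$. We first put the dual potentials in a form whose total size does not depend on $K$.

\begin{lemma}\label{lem:pot}
Let the $\nu_k$ have finite supports of diameter at most $2$, and let $s$ be the sum of their means. There are $a\ge0$, $v\in\R^d$ and functions $u_k$ from these supports to $[0,4d^2]$ such that
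\[
\sum_ku_k(y_k)\ge\Psi(S(y)-s)\quad\text{for all }y,\qquad\text{where }\Psi(z)=(a-|z-v|^2)_+,
\]
and
\[
\MV(\nu)+|v|^2+\sum_k\nu_ku_k=a\le4d^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $s=0$. Linear programming duality gives $f_k$ with $\sum_kf_k(y_k)\le|S(y)|^2$ and $\sum_k\nu_kf_k=\MV(\nu)$. Let $F(z)$ be the maximum of $\sum_k\nu'_kf_k$ over laws on the same supports whose means sum to $z$. This function is concave, and Lemma~\ref{lem:round} gives $F(z)\le|z|^2+4d^2$.

Let $v$ maximize $F(z)-|z|^2$, and let $a\le4d^2$ be the maximum. Then $2v$ is a supergradient of $F$ at $v$. With $g_k=f_k-2\langle v,\cdot\rangle$, it follows that
\[
\sum_k\max g_k=\max_z\{F(z)-2\langle v,z\rangle\}=a-|v|^2 .
\]
The nonnegative functions $u_k=\max g_k-g_k$ satisfy both displayed claims. Truncating them at $4d^2$ preserves the inequality. It cannot lower $\sum_k\nu_ku_k$, as integrating that inequality against an optimal coupling shows.
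\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Moving every outcome by at most $\varepsilon$ changes $\sqrt{\MV}$ by at most $K\varepsilon$, for both the population and the sample. We may therefore assume finite supports. Center each $\mu_k$. Since $0\le\MV\le4d^2$, we may also assume that $K\le m$ and that $m$ is large in terms of $d$. Let $\hat s$ be the sum of the sample means, so $\E|\hat s|^2\le K/m$.

Apply Lemma~\ref{lem:pot} to $\mu$ and integrate its inequality against an optimal coupling of $\muhat$. This gives
\[
\MV(\mu)-\MV(\muhat)\le\sum_k(\muhat_k-\mu_k)u_k+|\hat s-v|^2-|v|^2 .
\]
The sum is centered with variance at most $16d^4/m$. The expected positive part of the left side is therefore at most $C\sqrt{K/m}$.

For the other direction, let $a,v,u_k,\Psi$ from now on be given by Lemma~\ref{lem:pot} for $\muhat$. Let $\gamma$ be optimal for $\mu$. Put
\[
r=m^{-1/(12d^2)},\qquad L=\lceil4\log_2m\rceil\le r^{-1/2}.
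\]

\emph{Step 1: choice of the moves.}
Let $W$ be the sum over $k$ of the laws of $Y_k'-Y_k$, where $Y_k,Y_k'$ are independent with law $\mu_k$. It is a symmetric measure of mass $K$ on $2\Ball$. For each nonempty subset $Q$ of its support with diameter at most $r$, let $b_Q$ be the $W$-mean of $Q$. Among the vectors $\sqrt{W(Q)}\,b_Q$, choose a basis of their span with maximal volume. Denote its sets, masses and means by $Q_j,W_j,b_j$. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis.

For a unit vector $e$, put $H(e)=\sum_j\sqrt{W_j}\,|\langle e,b_j\rangle|$. Cutting $\{z\in2\Ball:\langle e,z\rangle>t\}$ into $Cr^{-d}$ pieces of diameter at most $r$ gives
\[
t^2\,W\{z:\langle e,z\rangle>t\}\le Cr^{-d}H(e)^2\qquad(t>0).
\]
Let $\Sigma=\sum_k\mathrm{Cov}(\mu_k)$. Using the total mass for $t\le K^{-1/2}$ and this estimate for larger $t$, we get
\[
e^\top\Sigma e=\int_0^22t\,W\{z:\langle e,z\rangle>t\}\,dt\le1+Cr^{-d}\log(2K)\,H(e)^2 .
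\]
Define the ellipsoid $\cE=(\Sigma+4d^2I)^{1/2}\Ball$. Comparing support functions shows that
\[
r^{-1}\cE\subset R\,\Ball+\sum_j[-R,R]\sqrt{W_j}\,b_j,\qquad R=Cr^{-d/2-2}.
\]
Call $j$ \emph{heavy} if $W_j\ge r^{-3d-8}$. Let $\cH$ be the set of sums $\sum_{j\text{ heavy}}n_jb_j$ with integers $|n_j|\le R\sqrt{W_j}$. Rounding the heavy coefficients and bounding the other terms gives
\begin{equation}\label{eq:cover}
r^{-1}\cE\subset\cH+Cr^{-2d-6}\,\Ball .
\end{equation}
Partition this last ball into $N\le Cr^{-d(2d+7)}\le Cm^{3/4}$ cells of diameter at most $r$. None of these choices depends on the sample.

\emph{Step 2: recombination modulo $\cH$.}
Add a coordinate $y_0=-S(y)$ to $\gamma$, and give it an independent simulated sample. The total $T(y)=\sum_{k=0}^Ky_k$ is zero under $\gamma$. Draw independent uniform subsets $A_1,\dots,A_L$ of $\{0,\dots,K\}$. They separate all pairs except with probability at most $2/m^2$.

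Run the construction of Appendix~\ref{app:set} for these $K+1$ margins, with $\eta=\sqrt{N\Lambda/m}$. Write $T_A(y)=\sum_{k\in A}y_k$. In round $i$, discard $y$ if
\[
V(y):=T_{A_i}(y)-T_{A_i^c}(y)\notin r^{-1/2}\cE .
\]
The signs in $V$ are independent of $\gamma^{i-1}$, and the $K+1$ covariance matrices sum to at most $\Sigma+4d^2I$. By Chebyshev's inequality, the expected discarded mass is at most $mdr$ per round.

Recombining retained vectors $y,y'$ gives the total $\frac12(T(y)+T(y')+V(y)-V(y'))$. By induction, $T\in ir^{-1/2}\cE$ on the support of $\gamma^i$. Thus $T_{A_i}=\frac12(T+V)$ lies in $r^{-1}\cE$ for every retained vector. Decompose it by \eqref{eq:cover}, and use the cell of its second summand as the label.

When $y$ and $y'$ share a label, the new total differs from $T(y')$ by an element of $\cH-\cH+r\Ball$. Every $y$ in the support of $\gamma^L$ therefore satisfies, with $z=-y_0$,
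\begin{equation}\label{eq:defect}
\Bigl|S(y)-z-\sum_{j\text{ heavy}}n_jb_j\Bigr|\le Lr\quad\text{for some integers }|n_j|\le2LR\sqrt{W_j}.
\end{equation}
Let $\Pi,Z$ be given by Lemma~\ref{lem:embed}. The expectations of $Z$ and of the missing mass $m-\|\gamma^L\|_1$ are at most
\begin{equation}\label{eq:loss}
C\bigl(Lmr+L\sqrt{mN\Lambda}\bigr)\le Cm\sqrt r .
\end{equation}

\emph{Step 3: a supply of cheap moves in the sample.}
Group each sample into $\lfloor m/2\rfloor$ disjoint ordered pairs. For each $k\ge1$, choose a uniform pair $(x_k,x_k')$ and an independent uniform role in $[d]\times\{+,-\}$. For heavy $j$, say that $k$ has \emph{type} $\tau=(j,\pm)$ if its role is $\tau$ and $\pm(x_k'-x_k)\in Q_j$. Let $I_k^\tau$ be the indicator of this event, and put $b_\tau=\pm b_j$. Consider the bounded vectors
\[
\chi_k=\Bigl(x_k,\ (I_k^\tau)_\tau,\ \bigl(I_k^\tau(x_k'-x_k-b_\tau)/r\bigr)_\tau\Bigr).
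\]
Their sum has unconditional mean $\bar\chi=(0,(W_j/(2d))_\tau,0)$. Its conditional mean given the sample has variance at most $CK/m$. Outside an event of probability $CK/m$, this conditional mean is within $1$ of $\bar\chi$ and $|\hat s|\le1$. Fix such a sample.

Couple the choices for different $k$ by Lemma~\ref{lem:round}. The mean of $\sum_k(u_k(x_k)+u_k(x_k'))$ is at most $3\sum_k\muhat_ku_k$. Some realization therefore has
\begin{equation}\label{eq:reservoir}
\Bigl|\sum_k\chi_k-\bar\chi\Bigr|\le C,\qquad\sum_k\bigl(u_k(x_k)+u_k(x_k')\bigr)\le12d^2 .
\end{equation}

\emph{Step 4: cancellation.}
We claim that if $y_1,\dots,y_K$ are sample points and $z$ satisfies \eqref{eq:defect}, then
\begin{equation}\label{eq:claim}
\sum_{k=1}^Ku_k(y_k)\ge\Psi(z-\hat s)-C\sqrt r .
\end{equation}
We may assume $|z|\le4d+1$, since otherwise $\Psi(z-\hat s)=0$.

Replace the first component of $\chi_k$ by $x_k-y_k$, and order the indices by Lemma~\ref{lem:steinitz}. By \eqref{eq:defect} and \eqref{eq:reservoir}, this order has three properties.
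\begin{enumerate}
\item[(i)] The function $g(t)=\sum_{k\le tK}(x_k-y_k)+\sum_j\lfloor tn_j\rfloor b_j$ is bounded by $C$ on $[0,1]$.
\item[(ii)] An interval $(tK,t'K]$ contains at least $(t'-t)W_j/(2d)-C$ indices of each type $(j,\pm)$.
\item[(iii)] Over any interval, $\sum_kI_k^\tau(x_k'-x_k-b_\tau)=O(r)$.
\end{enumerate}
Divide $[0,1]$ into $\lceil1/r\rceil$ equal parts. The indices of one part contribute at most $12d^2r$ to the second sum in \eqref{eq:reservoir}. Place $Cr^{-d}$ equally spaced points in that part. By (i) and the pigeonhole principle, two of them, $t<t'$, satisfy
\[
|g(t')-g(t)|\le r,\qquad t'-t\ge cr^{d+1}.
\]

On $F=(tK,t'K]$, replace $y_k$ by $x_k$. This changes the sum by $-\sum_jn_j'b_j+O(r)$, where $n_j'=\lfloor t'n_j\rfloor-\lfloor tn_j\rfloor$ lies between $0$ and $n_j$. For heavy $j$,
\[
|n_j|\le2LR\sqrt{W_j}\le Cr^{d+3/2}W_j .
\]
Since $r$ is small, (ii) shows that $F$ contains at least $|n_j|$ indices of each type $(j,\pm)$.

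For each heavy $j$, take the type whose sign is opposite to that of $n_j$. Switch its first $|n_j-n_j'|$ indices in $F$ from $x_k$ to $x_k'$. By (iii), this changes the sum by $-(n_j-n_j')b_j+O(r)$. The resulting vector $\tilde y$ of sample points satisfies
\[
|S(\tilde y)-z|\le Lr+Cr,\qquad\sum_ku_k(\tilde y_k)\le\sum_ku_k(y_k)+12d^2r ,
\]
where the second inequality uses $u_k\ge0$. Apply Lemma~\ref{lem:pot} at $\tilde y$. Since $\Psi$ is $4d$-Lipschitz, \eqref{eq:claim} follows.

\emph{Step 5: conclusion.}
Sum \eqref{eq:claim} over the undeleted points of $\Pi$. They use each observation at most once and $u_k\ge0$, so
\[
m\sum_k\muhat_ku_k\ge\sum_{y\in\Pi}\Psi(-y_0-\hat s)-4d^2Z-C\sqrt r\,|\Pi| .
\]
Given the cuts, the points $-y_0$ form a Poisson process whose intensity is at most $m$ times the law of $S$ under $\gamma$. Partition $(4d+1)\Ball$ into $Cr^{-d}$ cells of diameter at most $r$. By \eqref{eq:loss}, the expected $\ell_1$ distance between the cell counts and $m$ times the cell probabilities is at most $Cm\sqrt r+C\sqrt{mr^{-d}}\le Cm\sqrt r$.

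For every sample retained in Step 3, the function $\Psi(\cdot-\hat s)$ is bounded by $4d^2$, is $4d$-Lipschitz, and vanishes outside this ball. Hence, outside events of total probability $CK/m$,
\[
\sum_k\muhat_ku_k\ge\int\Psi(S-\hat s)\,d\gamma-\zeta\ge a-\MV(\mu)-|\hat s+v|^2-\zeta ,
\]
where $\zeta\ge0$ and $\E\zeta\le C\sqrt r$. The identity in Lemma~\ref{lem:pot} turns this into
\[
\MV(\muhat)-\MV(\mu)\le|\hat s+v|^2-|v|^2+\zeta .
\]
On the exceptional events we use $\MV(\muhat)\le4d^2$. Since $|v|\le2d$, the expected positive part is at most $C(\sqrt{K/m}+\sqrt r)$.
\end{proof}

\subsection{Lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Put all margins but two at zero. The value is then $\frac1{2d}$ times the sum of the coordinate means and the $1$-Wasserstein distance for the $\ell_1$ metric. The means can be estimated at rate $m^{-1/2}$. On a compact metric space whose covering numbers have order $\varepsilon^{-d}$ with $d>2$, the minimax risk for that distance is at least $c(m\log m)^{-1/d}$ \citep{NWR}.

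(b) Put all margins but the first at the identity, so that $\cI(\mu)=\{\mu_1\}$. Estimating a law on $N$ points in total variation has minimax risk of order $\min(1,\sqrt{N/m})$; see, for example, \citet{HJW}.

(c) For Bernoulli margins with parameters $p_k$, the value is $\max_kp_k-\min_kp_k$. Compare $p_k\equiv1/2$ with the mixture in which one uniformly chosen parameter is raised by $\delta=\frac12\min(1,\sqrt{\log K/m})$. The $\chi^2$ divergence between the laws of the data is $((1+4\delta^2)^m-1)/K\le1$. Their total variation distance is at most $1/2$, and Le Cam's method gives risk at least $\delta/4$.

(d) Use identical Bernoulli margins along one axis. With parameter $p_0=\lfloor K/2\rfloor/K$, a uniform subset of size $\lfloor K/2\rfloor$ gives $\MV=0$. With parameter $p_0+\delta/K$, where $\delta=\frac13\min(1,\sqrt{K/m})$, the sum is an integer whose mean has fractional part $\delta$. Hence $\MV\ge\delta(1-\delta)$. The Kullback--Leibler divergence between the laws of the data is at most
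\[
Km\,\frac{(\delta/K)^2}{p_0(1-p_0)}\le\frac12 .
\]
Pinsker's inequality and Le Cam's method give the claim.

(e) Let $\ell(y)=0$ when the nonzero coordinates of $y$ are exactly $\{2j-1,2j\}$ for some $j$, and let $\ell(y)=1$ otherwise. With all Bernoulli parameters equal to $2/K$, we have $\MOT(\mu)=0$. In terms of the sample frequencies $\hat p_k$,
\[
1-\MOT(\muhat)\le\sum_{j\le K/2}\min(\hat p_{2j-1},\hat p_{2j})\le m\sum_{j\le K/2}\hat p_{2j-1}\hat p_{2j}.
\]
The right side has expectation $2m/K$.
\end{proof}

\end{document}
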